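\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=25mm,top=20mm,right=20mm,bottom=20mm]{geometry}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sspan}{span}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SL}{\mathrm{SL}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Determinantal Casimir functions\\ of free nilpotent Lie groups and the critical rank}
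\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a free nilpotent Lie group of step 3 and rank $r\geqslant3$, Podobryaev found a functionally complete system of Casimir functions. It consists of linear functions and determinants of order $r+1$. We ask whether the linear functions and all such determinants generate the algebra of polynomial Casimir functions.

They do if and only if $r\leqslant9$, and in this case we find all relations. For $r\geqslant10$ we construct new Casimir functions, which are determinants of order $r^2+r-1$. The lowest degree of a new function is 109, attained in rank 10.

For every step $s\geqslant3$ we answer the same question for Casimir functions that depend only on the two highest graded components. For such functions the infimum of the ratio of the two degrees is asymptotic to $(1-1/s)r$ as $r\to\infty$, whereas the known determinants give $r$. We also find generators of the full algebra for step 4 and rank 4.
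\end{abstract}

\section*{Introduction}

This paper is about generators of the algebra of Casimir functions of a free nilpotent Lie group, that is, of the polynomial invariants of its coadjoint representation. These functions are first integrals of all left-invariant Hamiltonian systems on the group, in particular of those that come from optimal control. They also describe the center of the enveloping algebra.

Let $\g=\g_1\oplus\dots\oplus\g_s$ be the free nilpotent Lie algebra of rank $r$ and step $s$. For step 2 a complete system of Casimir functions was found by Yu.\,L.~Sachkov~\cite{sachkov}. A.\,V.~Podobryaev~\cite{podobryaev} constructed Casimir functions in higher steps as determinants of order $r+1$ with entries in $\g_{s-1}$ and $\g_s$. He proved that for $s=3$, $r\geqslant3$ they give, together with $\g_3$, a complete system, and he also treated step 4. Completeness here is functional: the number of independent functions equals the index of $\g$ (for the index see also D.~Burde and K.~Dekimpe~\cite{burde-dekimpe}). Generating the algebra is a stronger property. Generators are known, for instance, for nilpotent Lie algebras of dimension at most 7 by the work of A.\,I.~Ooms~\cite{ooms}, but the free algebra of step 3 and rank 4 already has dimension 30.

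So we ask: is every Casimir function of step 3 and rank $r\geqslant3$ a polynomial in the linear ones and the determinants? We have not found this question in the literature. The answer is yes for $r\leqslant9$ and no for all $r\geqslant10$. The failure is hard to detect by computation, since in no rank does it occur below degree 109. On joint level sets of the linear functions it first occurs in degree 10, for every $r\geqslant10$.

The same happens in every step $s\geqslant3$ for Casimir functions that depend only on $\g_{s-1}\oplus\g_s$. Linear functions and determinants generate them exactly when the rank is less than a critical value, which is 10, 4, 3 or 2 depending on the step. From this value on, the linear relations between the brackets $[\g_1,\g_{s-1}]$ are numerous enough to fill the columns of a new invariant determinant of order $r^2+r-1$. For step 4 and rank 4 the linear functions and the two kinds of determinants generate all Casimir functions. For a fixed step and large rank they do not: we find the asymptotics of the infimum of the ratio of the degrees in $\g_s$ and $\g_{s-1}$, and it is smaller than the ratio for both kinds. We do not decide whether the algebra is finitely generated for $s=3$, $r\geqslant10$.

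Our tools are known. Below the critical rank we use the transfer principle~\cite{grosshans} and the fundamental theorems of H.~Weyl~\cite{weyl}. The lower bounds for the degrees of new functions follow the method of Kempf, Lascoux and Weyman~\cite{weyman}. For the asymptotics we evaluate holomorphic Morse integrals by a probabilistic estimate, an idea that J.-P.~Demailly used for jet differentials~\cite{demailly-ggl}. The case of step 4 and rank 4 relies on a theorem of A.\,R.~Kustin~\cite{kustin}.

Section~\ref{sec-defs} fixes the notation, and Section~\ref{sec-rel} introduces the critical rank. Generators and relations below this rank are given in Section~\ref{sec-below} (Theorem~\ref{th-below}). The new determinants are constructed in Section~\ref{sec-new} (Theorem~\ref{th-new}), and the asymptotics is proved in Section~\ref{sec-deg} (Theorem~\ref{th-deg}). Sections~\ref{sec-s3} and~\ref{sec-s4} deal with steps 3 and 4. The critical ranks are computed in the Appendix.

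\section{Definitions and notation}\label{sec-defs}

We work over $\C$. The Casimir functions of a given degree form the kernel of a linear map defined over $\mathbb{Q}$, so the theorems hold over any field of characteristic zero.

Throughout, $\g$ is the free nilpotent Lie algebra of rank $r\geqslant2$ and step $s\geqslant3$, and
$$
V=\g_1=\sspan\{\xi_1,\dots,\xi_r\},\qquad d=\dim\g_{s-1},\qquad n=\dim\g_s,\qquad q=d-r-1 .
$$

\begin{definition}
\emph{A Casimir function} is a polynomial $f\in S(\g)$ on $\g^*$ with $\{V,f\}=0$. It is called \emph{upper} if $f\in S(\g_{s-1}\oplus\g_s)$. Denote by $Z$ and $Z^+$ the algebras of all Casimir functions and of the upper ones. A function has \emph{bidegree} $(a,b)$ if it is homogeneous of degree $a$ in $\g_s$ and of degree $b$ in $\g_{s-1}$.
\end{definition}

Upper Casimir functions live on the space $X=\g_s^*\oplus\g_{s-1}^*$, whose points we write as $p=(z,y)$. Define $B_z:V\to\g_{s-1}^*$ by $(B_zx)(\eta)=z([x,\eta])$. The operator $D_x=\{x,\cdot\}$ is the derivative along $(0,B_zx)$. Hence $Z^+$ is bigraded and consists of the polynomials satisfying
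\begin{equation}\label{eq-inv}
f(z,y+B_zx)=f(z,y)\qquad\text{for all }x\in V.
\end{equation}

\begin{definition}
For $\eta_0,\dots,\eta_r\in\g_{s-1}$ put
$$
\Delta(\eta_0,\dots,\eta_r)=\det
\begin{pmatrix}
\eta_0&\dots&\eta_r\\
{[\xi_1,\eta_0]}&\dots&[\xi_1,\eta_r]\\
\vdots&&\vdots\\
{[\xi_r,\eta_0]}&\dots&[\xi_r,\eta_r]
\end{pmatrix}.
$$
These are the Casimir functions of~\cite[Section~4]{podobryaev}. Denote by $Z^\Delta\subset Z^+$ the subalgebra generated by them and by $\g_s$.
\end{definition}

The determinants have bidegree $(r,1)$. So a nonzero element of $Z^\Delta$ of bidegree $(a,b)$ satisfies
\begin{equation}\label{eq-slope}
a\geqslant rb.
\end{equation}

We will use two standard facts on coherent cohomology.
\begin{itemize}
\item[(C1)] If $K_\bullet\to\mathcal F\to0$ is a finite resolution and $H^i(K_i)=0$ for all $i\geqslant1$, then $H^0(K_0)\to H^0(\mathcal F)$ is onto.
\item[(C2)] If an open subset $\Omega$ of an affine space has complement of codimension at least $c\geqslant2$, then regular functions on $\Omega$ are polynomials, and $H^i(\Omega,\OO)=0$ for $1\leqslant i\leqslant c-2$.
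\end{itemize}

\section{Relations between brackets}\label{sec-rel}

For a vector space $V'$ let $L_k(V')\subset V'^{\otimes k}$ be the space of Lie elements of degree $k$, so that $\g_k=L_k(V)$. Put
$$
N(V')=\Ker\bigl([\cdot,\cdot]:V'\otimes L_{s-1}(V')\to L_s(V')\bigr),\qquad N=N(V),\qquad \kappa(j)=\dim N(\C^j).
$$
Thus $\g_s=(V\otimes\g_{s-1})/N$ and $\kappa(0)=\kappa(1)=0$. For $s=3$ the space $N=\Lambda^3V$ consists of the Jacobi identities.

Let $\sigma$ be the cyclic shift of $s$ tensor factors, and let $\theta\in\mathbb{Q}[S_{s-1}]$ be the Dynkin idempotent, which projects onto $L_{s-1}$~\cite{reutenauer}. Part (1) of the next proposition is well known.

\begin{proposition}\label{prop-N}
\emph{(1)} $N(V')$ consists of the tensors in $V'^{\otimes s}$ fixed by $\sigma$ and by $1\otimes\theta$.\\
\emph{(2)} If $V'\subset V$, then $N\cap(V'\otimes\g_{s-1})=N(V')$. In particular, $\ad x$ is injective on $\g_{s-1}$ for $0\ne x\in V$.\\
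\emph{(3)} The set $\{z\in\g_s^*\mid\dim\Ker B_z\geqslant j\}$ has codimension at least $j(d-r+j)-\kappa(j)$.
\end{proposition}

\begin{proof}
Since $[x,\eta]=x\otimes\eta-\eta\otimes x$, the bracket map is $1-\sigma$. This gives (1). A $\sigma$-invariant tensor in $V'\otimes V^{\otimes(s-1)}$ lies in $V'^{\otimes s}$, which gives (2). By (2), for a fixed subspace $V'$ of dimension $j$ the condition $B_zV'=0$ has codimension $\dim[V',\g_{s-1}]=jd-\kappa(j)$. Such subspaces depend on $j(r-j)$ parameters, which gives (3).
\end{proof}

\begin{proposition}\label{prop-upper}
We have $Z=Z^+$ if $s=3$ and $r\geqslant3$, and also if $s=4$ and $r\equiv0,1\pmod4$.
\end{proposition}

\begin{proof}
We argue as in~\cite{podobryaev}. Let $\lambda=\lambda_1+\dots+\lambda_s$, $\lambda_i\in\g_i$, be the differential of $f\in Z$ at a general point $p\in\g^*$, and let $z=p|_{\g_s}$. Then $p([\lambda,\g])=0$. Pairing with $\g_{s-1}$ gives $B_z\lambda_1=0$. Since $d\geqslant r$, Proposition~\ref{prop-N}(3) shows that $\lambda_1=0$. This settles $s=3$.

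For $s=4$ we get in addition $z([\lambda_2,\g_2])=0$. The bracket embeds $\Lambda^2\g_2$ into $\g_4\subset V^{\otimes2}\otimes V^{\otimes2}$. So $z([\cdot,\cdot])$ is a general skew-symmetric form on $\g_2$. The dimension $\binom r2$ is even, hence $\lambda_2=0$.
\end{proof}

For an operator $A$ on a space $V'$ consider the numbers $\dim\Ker(A-\lambda)^k-\dim\Ker(A-\lambda)^{k-1}$, where $\lambda\in\C$ and $k\geqslant1$. We list the nonzero ones as $m_1,m_2,\dots$ and call them \emph{the Weyr numbers} of $A$. Their sum is $\dim V'$, and the centralizer of $A$ has dimension $\sum m_i^2$. Let $A_k$ denote the action of $A$ on the $k$-th tensor factor.

\begin{proposition}\label{prop-Weyr}
The space $\{\tau\in N(V')\mid A_1\tau=\dots=A_s\tau\}$ has dimension $\sum_i\kappa(m_i)$.
\end{proposition}

\begin{proof}
Make $M=V'^*$ a $\C[t]$-module by means of $A^*$. The $S_s$-module
$$
R=\{\tau\in V'^{\otimes s}\mid A_1\tau=\dots=A_s\tau\}
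$$
is dual to the $s$-th tensor power of $M$ over $\C[t]$. Decompose $M$ into cyclic summands with generators $e_j$ and annihilators $(t-\lambda_j)^{k_j}$. The tensor power has the basis $(t-\lambda)^{k-1}e_{j_1}\otimes\dots\otimes e_{j_s}$, where each of the indices $j$ satisfies $\lambda_j=\lambda$ and $k_j\geqslant k$. For fixed $(\lambda,k)$ the number of such indices is the corresponding Weyr number. Representations of $S_s$ are self-dual, so $R\simeq\bigoplus_i(\C^{m_i})^{\otimes s}$. It remains to apply Proposition~\ref{prop-N}(1).
\end{proof}

\begin{definition}
Put $h(j)=j^2+j-1-\kappa(j)$. \emph{The critical rank} $r_s$ is the least $j\geqslant1$ with $h(j)\leqslant0$.
\end{definition}

The computation in the Appendix gives
\begin{equation}\label{eq-critical}
r_3=10,\qquad r_4=r_5=4,\qquad r_6=r_7=r_9=3,\qquad r_s=2\ \text{ for $s=8$ and $s\geqslant10$}.
\end{equation}

\begin{proposition}\label{prop-h}
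Let $r\geqslant r_s$. If $m_i$ are positive integers with $\sum m_i\leqslant r$, then $\sum h(m_i)\geqslant h(r)$. This includes the empty sum.
\end{proposition}

\begin{proof}
Grouping the multihomogeneous components of $N(\C^j)$ by the set of generators that occur in them, we get $\kappa(j)=\sum_{k\geqslant2}c_k\binom jk$ with $c_k\geqslant0$ independent of $j$. Both $\binom j2/(j^2+j-1)$ and $\binom jk/\binom j2$ are nondecreasing for $j\geqslant2$. Hence $t_j=\kappa(j)/(j^2+j-1)$ is nondecreasing for $j\geqslant1$, and $t_r\geqslant1$. So $h(r)\leqslant0$, and for $1\leqslant j\leqslant r$
$$
\frac{h(j)}j=\Bigl(j+1-\frac1j\Bigr)(1-t_j)\geqslant\Bigl(j+1-\frac1j\Bigr)(1-t_r)\geqslant\frac{h(r)}r .
$$
Therefore $\sum h(m_i)\geqslant\frac{h(r)}r\sum m_i\geqslant h(r)$.
\end{proof}

\section{Generators and relations below the critical rank}\label{sec-below}

Let $W=V\oplus\C e_0$, let $u_0:V\to W$ be the inclusion, and let
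$$
\M=\Hom(V,W)\times\Hom(W,\g_{s-1}^*).
$$
Write elements $\tau\in N$ as $\sum_i\xi_i\otimes\tau^i$ with $\tau^i\in\g_{s-1}$. For $w\in\Hom(W,\g_{s-1}^*)$ define
$$
T_w:\Hom(V,W)\to N^*,\qquad\langle T_wu,\tau\rangle=\sum_i\langle wu\xi_i,\tau^i\rangle .
$$
Let $\X\subset\M$ be the subscheme $T_wu=0$. It is given by $\kappa(r)$ equations, each of them invariant under $\SL(W)$. Let $\X_j\subset\X$ be the part where $\dim\Ker u=j$. Let $\X_\Omega$ be the part lying over the open set $\Omega=\{u\mid\dim\Ker u<r_s\}$.

The fiber of $\X$ over $u_0$ consists of the maps
$$
w_p(x+te_0)=B_zx+ty,\qquad p=(z,y)\in X .
$$
We identify this fiber with $X$ and write $T_p$ for $T_{w_p}$.

\begin{proposition}\label{prop-transfer}
Restriction to $X$ is an isomorphism $\OO(\X_0)^{\SL(W)}\to Z^+$. The restrictions of the functions from $\C[\M]^{\SL(W)}$ form the algebra $Z^\Delta$.
\end{proposition}

\begin{proof}
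The group $\SL(W)$ is transitive on injective maps $u$, so $\X_0$ is a homogeneous vector bundle with fiber $X$. The stabilizer of $u_0$ consists of the maps that fix $V$ pointwise and send $e_0$ to $e_0+x$, $x\in V$. Invariance under it is condition~\eqref{eq-inv}.

A point of $\M$ is a collection of $r$ vectors and $d$ covectors in a space of dimension $r+1$. By the first fundamental theorem~\cite[Theorem~2.6.A]{weyl}, the invariants are generated by the entries of $wu$ and the minors of $w$ of order $r+1$. On $X$ they become the functions $[\xi_i,\eta]$ and $\pm\Delta$.
\end{proof}

\begin{proposition}\label{prop-normal}
The scheme $\X_\Omega$ is a normal variety of codimension $\kappa(r)$ in $\M$. The complement of $\X_0$ in it has codimension at least $2$.
\end{proposition}

\begin{proof}
The maps $u$ with $j$-dimensional kernel have codimension $j(j+1)$. For such $u$ the equations are linear in $w$, and their rank is $\dim(u\otimes1)N=\kappa(r)-\kappa(j)$ by Proposition~\ref{prop-N}(2). Hence $\X_j$ has codimension $\kappa(r)+h(j)+1$ in $\M$. This equals $\kappa(r)$ for $j=0$ and is at least $\kappa(r)+2$ for $0<j<r_s$. So $\X_\Omega$ is a complete intersection, and $\X_0$ is a smooth irreducible open subset with complement of codimension at least 2. Serre's criterion gives normality.
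\end{proof}

\begin{theorem}\label{th-below}
Let $s\geqslant3$ and $2\leqslant r<r_s$. Then $Z^+=Z^\Delta$. This algebra is Gorenstein. It is the quotient of $S(\g_s\oplus\Lambda^{r+1}\g_{s-1})$ by the relations
\begin{gather}
\sum_{k=0}^{r+1}(-1)^k[x,\eta_k]\,\Delta(\eta_0,\dots,\widehat{\eta_k},\dots,\eta_{r+1})=0,\label{eq-rel1}\\
\sum_{k=0}^{r+1}(-1)^k\Delta(\zeta_1,\dots,\zeta_r,\eta_k)\,\Delta(\eta_0,\dots,\widehat{\eta_k},\dots,\eta_{r+1})=0,\label{eq-rel2}
\end{gather}
where $x\in V$ and $\eta_k,\zeta_k\in\g_{s-1}$.
\end{theorem}

\begin{proof}
Here $\X_\Omega=\X$, so $\OO(\X_0)=\C[\X]$ by Proposition~\ref{prop-normal}. Taking $\SL(W)$-invariants is exact. Hence, by Proposition~\ref{prop-transfer}, $Z^+$ is the quotient of $\C[\M]^{\SL(W)}$ by the equations of $\X$. These equations are linear in the entries of $wu$, and they replace the space $V\otimes\g_{s-1}$ of entries by $\g_s$. We have fewer than $\dim W$ vectors, so the second fundamental theorem~\cite[Theorem~2.14.A]{weyl} gives only the relations~\eqref{eq-rel1} and~\eqref{eq-rel2}.

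The ring of invariants of a linear representation of a connected semisimple group is Gorenstein~\cite{hochster-roberts}. The equations of $\X$ form a regular sequence in $\C[\M]$, and by exactness in $\C[\M]^{\SL(W)}$ too. So the quotient is Gorenstein.
\end{proof}

\begin{example}
For $s=3$, $r=4$ a functionally complete system consists of 20 linear functions and two determinants~\cite{podobryaev}. To generate $Z$ one needs all six determinants. Relations~\eqref{eq-rel2} are trivial here, and~\eqref{eq-rel1} gives four relations. So $Z$ is a complete intersection with 26 generators and 4 relations.
\end{example}

For larger ranks the argument still works in low degrees.

\begin{proposition}\label{prop-low}
Let $r\geqslant r_s$. Every upper Casimir function of degree at most $r_s^2+r_s-2$ belongs to $Z^\Delta$.
\end{proposition}

\begin{proof}
Let $f$ be homogeneous of degree $k\leqslant r_s^2+r_s-2$. By Propositions~\ref{prop-transfer} and~\ref{prop-normal} it defines an invariant regular function on $\X_\Omega$ of degree $k$ in $w$. The Koszul complex of the equations of $\X$ is exact over $\Omega$. Its part of degree $k$ in $w$ resolves the sheaf of such functions of degree $k$ (invariant or not) by free $\OO_\Omega$-modules. This resolution has length at most $k$, since the equations are linear in $w$. The complement of $\Omega$ has codimension $r_s(r_s+1)\geqslant k+2$. By (C1) and (C2) our function extends to a polynomial on $\M$. The Reynolds operator makes the extension invariant, and Proposition~\ref{prop-transfer} gives $f\in Z^\Delta$.
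\end{proof}

\section{Construction of new Casimir functions}\label{sec-new}

Put $m=r^2+r-1$. To an element $\tau\in N$ assign the column with the $m$ entries
$$
\tau^i\in\g_{s-1}\quad(1\leqslant i\leqslant r),\qquad\qquad[\xi_k,\tau^i]\in\g_s\quad\bigl(1\leqslant k,i\leqslant r,\ (k,i)\ne(r,r)\bigr).
$$
For $\tau_1,\dots,\tau_m\in N$ let $E(\tau_1,\dots,\tau_m)$ be the determinant with the corresponding columns. It has bidegree $(r^2-1,r)$.

\begin{proposition}\label{prop-E}
The determinant $E(\tau_1,\dots,\tau_m)$ is a Casimir function.
\end{proposition}

\begin{proof}
The derivation $D_{\xi_k}$ kills the rows with entries in $\g_s$ and sends the row $(\tau^i)$ to $([\xi_k,\tau^i])$. For $(k,i)\ne(r,r)$ this is another row of the matrix. For $k=i=r$ it is a linear combination of other rows, because $\sum_i[\xi_i,\tau^i]=0$.
\end{proof}

The main point is that these determinants do not all vanish. At a point $p\in X$ they are the minors of order $m$ of the restriction of $T_p$ to a complement of $\C u_0$ in $\Hom(V,W)$. So we have to prove that $\Ker T_p=\C u_0$ for general $p$.

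Write $u\in\Hom(V,W)$ as $ux=Ax+\ell(x)e_0$. Let $V_u=\bigcap_{k\geqslant0}\Ker(\ell A^k)$ be the largest $A$-invariant subspace of $\Ker\ell$. By \emph{the type} of $u$ we mean the Jordan type of $A|_{V_u}$ with the values of the eigenvalues forgotten. There are finitely many types.

\begin{proposition}\label{prop-count}
Fix a type with Weyr numbers $m_i$. The set of pairs $(u,p)$, where $u$ has this type, $p\in X$ and $T_pu=0$, has dimension at most
$$
\dim X+1+h(r)-\sum_ih(m_i).
$$
\end{proposition}

\begin{proof}
First we count the maps $u$. Let $v=\sum m_i$, and let $t$ be the number of distinct eigenvalues of $A|_{V_u}$. The subspace $V_u$ depends on $v(r-v)$ parameters, the operator $A|_{V_u}$ on $v^2-\sum m_i^2+t$ parameters, and the values of $u$ on a complement of $V_u$ on at most $(r+1)(r-v)$ parameters. Since $t$ does not exceed the number of the $m_i$, the total is at most
\begin{equation}\label{eq-types}
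r(r+1)-\sum_i(m_i^2+m_i-1).
\end{equation}

Now fix $u$ and consider the linear map $p\mapsto T_pu$ from $X$ to $N^*$. We have
$$
\langle T_pu,\tau\rangle=z\Bigl(\sum_i[A\xi_i,\tau^i]\Bigr)+y\Bigl(\sum_i\ell(\xi_i)\tau^i\Bigr).
$$
So $\tau\in N$ annihilates the image exactly when $A_1\tau\in N$ and $\ell_1\tau=0$, where $\ell_1$ is the contraction of the first factor with $\ell$. In this case both $\tau$ and $A_1\tau$ are $\sigma$-invariant, hence $A_1\tau=\dots=A_s\tau$. It follows that
$$
\ell_1A_1^k\tau=\ell_1A_2^k\tau=0\qquad\text{for all }k\geqslant0,
$$
because $\ell_1$ and $A_2$ act on different factors. Thus $\tau\in V_u\otimes\g_{s-1}$, and $\tau\in N(V_u)$ by Proposition~\ref{prop-N}(2). By Proposition~\ref{prop-Weyr} such $\tau$ form a space of dimension at most $\sum\kappa(m_i)$. So the kernel of our map has dimension at most $\dim X-\kappa(r)+\sum\kappa(m_i)$. Adding~\eqref{eq-types} gives the claim.
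\end{proof}

\begin{theorem}\label{th-new}
Let $s\geqslant3$ and $r\geqslant r_s$. For general $\tau_1,\dots,\tau_m\in N$ the determinant $E(\tau_1,\dots,\tau_m)$ is a Casimir function of degree $r^2+r-1$ that does not belong to $Z^\Delta$. Consequently, for $r\geqslant2$, $s\geqslant3$ we have $Z^+=Z^\Delta$ if and only if $r<r_s$, where $r_s$ is given by~\eqref{eq-critical}.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop-count} and~\ref{prop-h}, the set $\{(u,p)\mid T_pu=0\}$ has dimension at most $\dim X+1$. So $\dim\Ker T_p\leqslant1$ for general $p$. Since $T_pu_0=0$, the map $T_p$ is then injective on a complement of $\C u_0$, and $E\ne0$ for general $\tau_1,\dots,\tau_m$. By Proposition~\ref{prop-E} this is a Casimir function. Its bidegree $(r^2-1,r)$ violates~\eqref{eq-slope}. The last statement now follows from Theorem~\ref{th-below}.
\end{proof}

\begin{example}
For $s=3$ a basis of $N$ is indexed by the triples $j<k<l$, with
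$$
\tau^i=\delta_{ij}[\xi_k,\xi_l]+\delta_{ik}[\xi_l,\xi_j]+\delta_{il}[\xi_j,\xi_k].
$$
For $r=9$ we get a matrix with 89 rows and only 84 columns. For $r=10$ it has 109 rows and 120 columns, and its nonzero maximal minors are new Casimir functions.
\end{example}

\section{Degrees of Casimir functions}\label{sec-deg}

The ratio $a/b$ equals $r$ for the determinants $\Delta$ and $r-1/r$ for the determinants $E$. How small can it be for an upper Casimir function?

Declare the basis $\xi_i$ orthonormal. Give $\g_{s-1}\subset V^{\otimes(s-1)}$ the induced Hermitian norm, and give $\g_s=(V\otimes\g_{s-1})/N$ the quotient norm. Then the operators $J_i=\ad\xi_i:\g_{s-1}\to\g_s$ satisfy
\begin{equation}\label{eq-JJ}
\sum_iJ_iJ_i^*=\mathrm{id}.
\end{equation}

\begin{proposition}\label{prop-lower}
A nonzero upper Casimir function of bidegree $(a,b)$ satisfies $a\geqslant(1-\frac1s)(r-1)b$. For $s=3$ it satisfies $a\geqslant\frac23(r+1)b$.
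\end{proposition}

\begin{proof}
The space $N$ lies in the image of the orthogonal projector $\frac1s\sum_{k=0}^{s-1}\sigma^k$. So for $\eta\in\g_{s-1}$
$$
\sum_i|J_i\eta|^2\geqslant r|\eta|^2-\frac1s\sum_{k=0}^{s-1}\sum_i\langle\sigma^k(\xi_i\otimes\eta),\xi_i\otimes\eta\rangle .
$$
The inner sum equals $r|\eta|^2$ for $k=0$. For $k\ne0$ the permutation $\sigma^k$ moves the first factor, so the inner sum is the product of $\eta$ with a tensor obtained from $\eta$ by permuting factors. Its modulus is at most $|\eta|^2$. Hence $\sum J_i^*J_i\geqslant\gamma$, where $\gamma=r-(r+s-1)/s=(1-\frac1s)(r-1)$. For $s=3$ the operator $\sum J_i^*J_i$ on $\Lambda^2V$ is scalar by Schur's lemma, and by~\eqref{eq-JJ} we may take $\gamma=n/d=\frac23(r+1)$.

Give $S(\g_{s-1}\oplus\g_s)$ the Hermitian product induced from the tensor algebra. The adjoint of $D_i=D_{\xi_i}$ is the derivation extending $J_i^*$. So $\sum[D_i,D_i^*]$ is the derivation that is the identity on $\g_s$ and equals $-\sum J_i^*J_i$ on $\g_{s-1}$. If $D_if=0$ for all $i$, then
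$$
0\leqslant\sum_i|D_i^*f|^2=\sum_i\langle[D_i,D_i^*]f,f\rangle\leqslant(a-\gamma b)|f|^2 .
$$
This proves both inequalities.
\end{proof}

We now show that this bound is asymptotically sharp. Assume $q=d-r-1\geqslant0$ and consider
$$
Y=\{([z],[\eta])\in\PP(\g_s^*)\times\PP(\g_{s-1})\mid z([V,\eta])=0\},
$$
where $\PP$ denotes the space of lines. By Proposition~\ref{prop-N}(2) we have $\dim[V,\eta]=r$ for $\eta\ne0$. So $Y$ is a bundle over $\PP^{d-1}$ with fiber $\PP^{n-r-1}$, and a smooth complete intersection of $r$ divisors of type $(1,1)$.

\begin{proposition}\label{prop-coh}
For $a,b\geqslant0$ the space of upper Casimir functions of bidegree $(a,b)$ is isomorphic to $H^q(Y,\OO(a+r,\,r-d-b))$.
\end{proposition}

\begin{proof}
The Koszul resolution of this line bundle has the terms
$$
\Lambda^jV\otimes\OO(a+r-j,\,r-j-d-b),\qquad0\leqslant j\leqslant r .
$$
The $j$-th term has cohomology only in degree $d-1$, equal to $\Lambda^jV\otimes S^{a+r-j}\g_s\otimes S^{b-r+j}\g_{s-1}$. Under this identification, multiplication by the equation $z([x,\eta])$ becomes $D_x$. The cohomology of degree $d-1-r$ on $Y$ is therefore the kernel of the differential at $j=r$. This is the common kernel of the operators $D_x$ on $S^a\g_s\otimes S^b\g_{s-1}$.
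\end{proof}

Let $L$ be a Hermitian line bundle on a compact complex manifold of dimension $\nu$, and let $\Theta$ be its Chern form. Let $I_j$ be the integral of $|\Theta^\nu|$ over the set where $\Theta$ is nondegenerate with exactly $j$ negative eigenvalues. Demailly's holomorphic Morse inequalities~\cite{demailly} give, for any line bundle $F$,
\begin{equation}\label{eq-morse}
\dim H^q(L^k\otimes F)\geqslant\frac{k^\nu}{\nu!}(I_q-I_{q-1}-I_{q+1})-o(k^\nu),\qquad k\to\infty .
\end{equation}
We apply this on $Y$ to $F=\OO(r,r-d)$ and $L=\OO(a,-b)$, where $a,b>0$, with the Fubini--Study metrics.

Represent a point of $Y$ by unit vectors $z,\eta$, and define two Hermitian forms on $V$:
$$
P(x)=|[x,\eta]|^2,\qquad Q(x)=|B_zx|^2 .
$$
The form $P$ is positive definite. Let $\lambda_1,\dots,\lambda_r\geqslant0$ be the eigenvalues of $Q$ relative to $P$. Let $\pi$ be the probability measure on $Y$ obtained by choosing $\eta$ uniformly on the unit sphere, and then $z$ uniformly on the unit sphere of the annihilator of $[V,\eta]$.

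\begin{proposition}\label{prop-curv}
Put $\mu=a/b$. The form $\Theta$ has $q+\#\{i\mid\mu\lambda_i<1\}$ negative eigenvalues, and $|\Theta^\nu|$ is a positive constant multiple of $\prod_i|\mu\lambda_i-1|\,d\pi$.
\end{proposition}

\begin{proof}
Define $\alpha:\g_s^*\to V^*$ and $\beta:\g_{s-1}\to V^*$ by $\alpha\dot z=\dot z([\cdot,\eta])$ and $\beta\dot\eta=z([\cdot,\dot\eta])$. The operators $\alpha\alpha^*$ and $\beta\beta^*$ represent the forms $P$ and $Q$. The tangent space of $Y$ is given by
$$
\dot z\perp z,\qquad\dot\eta\perp\eta,\qquad\alpha\dot z+\beta\dot\eta=0,
$$
and $\Theta$ is a positive multiple of the form $a|\dot z|^2-b|\dot\eta|^2$. The tangent space splits, orthogonally for this form, into the vertical part $\dot\eta=0$ and the horizontal part $\dot z=-\alpha^*(\alpha\alpha^*)^{-1}\beta\dot\eta$. On the vertical part the form is $a$ times the metric of the fiber. On the horizontal part, identified with $\eta^\perp$, it is given by the operator $a\beta^*(\alpha\alpha^*)^{-1}\beta-b$. Since $\beta\eta=0$, the eigenvalues of this operator are $a\lambda_1-b,\dots,a\lambda_r-b$ and $q$ copies of $-b$.
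\end{proof}

Below, $c$ and $C$ denote positive constants that depend only on $s$ and may change from line to line.

\begin{proposition}\label{prop-conc}
\emph{(1)} At every point of $Y$ we have $\sum\lambda_i\leqslant C$.\\
\emph{(2)} Let $r$ be sufficiently large and $r^{-1/2}\leqslant\varepsilon\leqslant1/5$. Then all $\lambda_i\geqslant(1-5\varepsilon)d/n$ outside a set of $\pi$-measure at most $C^r\exp(-c\varepsilon^2r^2)$.
\end{proposition}

\begin{proof}
(1) By~\eqref{eq-JJ} we have $\tr Q=1$. So it suffices to bound $|[x,\eta]|$ from below for unit $x$ and $\eta$, uniformly in $r$. By unitary invariance we may take $x=\xi_1$. The operator $J_1$ is injective and maps distinct multihomogeneous components, which are orthogonal, to orthogonal subspaces. Each component involves, together with $\xi_1$, at most $s$ generators. Hence the bound for rank $s$ serves for all ranks.

(2) Let $0\leqslant H\leqslant1$ be a Hermitian operator on $\C^k$, and let $v$ be uniform on the unit sphere. Then
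\begin{equation}\label{eq-bern}
\mathrm{Prob}\Bigl(\Bigl|\langle Hv,v\rangle-\frac{\tr H}k\Bigr|>\varepsilon\,\frac{\tr H}k\Bigr)\leqslant4\exp(-c\varepsilon^2\tr H).
\end{equation}
Indeed, write $v=g/|g|$ with $g$ Gaussian, and apply Bernstein's inequality~\cite[Section~2.8]{vershynin} with relative error $\varepsilon/3$ to $\langle Hg,g\rangle$ and to $|g|^2$.

Fix a unit vector $x\in V$ and let $J=\ad x:\g_{s-1}\to\g_s$. By~\eqref{eq-JJ} and unitary invariance, $\|J\|\leqslant1$ and $\tr J^*J=n/r$. So $P(x)$ is a form in $\eta$ of norm at most 1 and trace $n/r$. For fixed $\eta$, $Q(x)$ is a form in $z$ of norm at most 1 on a space of dimension $n-r$, with trace between $n/r-r$ and $n/r$. Since $n\geqslant cr^3$, both traces are at least $cr^2$, and the mean of $rQ(x)$ is $1+O(1/r)$. Put $\rho=n/(rd)$. By~\eqref{eq-bern}, the inequalities
$$
|P(x)-\rho|\leqslant\varepsilon\rho,\qquad|rQ(x)-1|\leqslant\tfrac32\varepsilon
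$$
hold outside a set of measure $8\exp(-c\varepsilon^2r^2)$.

The unit sphere of $V$ has a $\frac14$-net with at most $9^{2r}$ points. The norm of a Hermitian form is at most twice its maximal modulus on such a net. So, outside a set of the stated measure, $P(x)\leqslant(1+2\varepsilon)\rho$ and $rQ(x)\geqslant1-3\varepsilon$ for all unit $x$. This implies the claim.
\end{proof}

\begin{theorem}\label{th-deg}
Fix $s\geqslant3$. Let $\mu(r,s)$ be the infimum of $a/b$ over the bidegrees $(a,b)$, $b>0$, of nonzero upper Casimir functions. There is a constant $C_s$ such that for all sufficiently large $r$
$$
\Bigl(1-\frac1s\Bigr)(r-1)\leqslant\mu(r,s)\leqslant\Bigl(1-\frac1s\Bigr)r+C_s\sqrt{r\log r}.
$$
In particular, for sufficiently large $r$ the algebra $Z^+$ is not generated by $\g_s$ and the determinants $\Delta$ and $E$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop-lower}. Put $\varepsilon=K\sqrt{(\log r)/r}$. Choose $K\geqslant1$, depending only on $s$, so that the exceptional set of Proposition~\ref{prop-conc}(2) has measure $\delta\leqslant C^rr^{-r}$. Let $r$ be so large that $\varepsilon\leqslant1/35$. Choose a rational number $\mu=a/b$ between $(1+7\varepsilon)n/d$ and $(1+8\varepsilon)n/d$.

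Outside the exceptional set, $\mu\lambda_i-1\geqslant2\varepsilon-35\varepsilon^2\geqslant\varepsilon$ for all $i$. Since $\mu\leqslant2r$, at every point of $Y$
$$
\prod_i|\mu\lambda_i-1|\leqslant\Bigl(1+\frac\mu r\sum_i\lambda_i\Bigr)^r\leqslant C^r .
$$
By Proposition~\ref{prop-curv} we have $I_{q-1}=0$, and $I_q-I_{q+1}$ is at least a positive multiple of $(1-\delta)\varepsilon^r-C^r\delta$. As $\varepsilon^r\geqslant r^{-r/2}$, this is positive for large $r$. By~\eqref{eq-morse} and Proposition~\ref{prop-coh}, there are nonzero upper Casimir functions of bidegree $(ka,kb)$ for all large $k$. So $\mu(r,s)\leqslant(1+8\varepsilon)n/d$. Finally, $n/d=(1-\frac1s)r+O(1)$ by Witt's formula~\eqref{eq-witt}.

The last statement holds because all bihomogeneous polynomials in $\g_s$, $\Delta$ and $E$ satisfy $a\geqslant(r-1/r)b$.
\end{proof}

\section{Free Carnot groups of step 3}\label{sec-s3}

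The determinants $\Delta$ are linear on joint level sets of the linear Casimir functions. For $s=3$ we find the lowest degree on these level sets, that is, the lowest degree in $\g_2$, of a Casimir function outside $Z^\Delta$.

\begin{proposition}\label{prop-nine}
Let $s=3$, $r\geqslant10$. Every upper Casimir function of degree $b\leqslant9$ in $\g_2$ belongs to $Z^\Delta$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop-N}(3), the condition $\dim\Ker B_z\geqslant j$ has codimension at least $jq+h(j)+1$. In particular, the complement of $\Omega'=\{z\mid\dim\Ker B_z\leqslant9\}$ has codimension at least $10q-10$. Note that $q\geqslant34$.

Let $\Gamma$ be the Grassmannian of $(r+1)$-dimensional subspaces $\Pi\subset\g_2^*$. Let $\Y\subset\Omega'\times\Gamma$ be given by $\Image B_z\subset\Pi$. It is the zero scheme of a section of the bundle $\Hom(V,\g_2^*/\Pi)$ of rank $rq$, so its expected dimension is $n+q$. If $\dim\Ker B_z=j$, then the fiber over $z$ has dimension $(j+1)q$. So the corresponding part $\Y_j$ has dimension at most $n+q-h(j)-1$, and $\Y_0$ is smooth and irreducible. As in Proposition~\ref{prop-normal}, $\Y$ is a normal local complete intersection, and the complement of $\Y_0$ has codimension at least 2.

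On $\Y_0$ the map $y\mapsto B_z\xi_1\wedge\dots\wedge B_z\xi_r\wedge y$ identifies $\Pi/\Image B_z$ with $\det\Pi$. Hence an upper Casimir function that is homogeneous of degree $b$ in $y$ defines a section of $\OO(b)=(\det\Pi)^{-b}$ on $\Y_0$, and so on $\Y$. The determinants $\Delta$ correspond to the Pl\"ucker coordinates, whose products span $H^0(\Gamma,\OO(b))$. It therefore suffices to extend the section to $\Omega'\times\Gamma$.

The Koszul resolution of $\OO_\Y(b)$ has the terms $K_i=\Lambda^i(V\otimes\Pi^\perp)\otimes\OO(b)$. By the Cauchy formula, $K_i$ is a sum of bundles $S_\lambda(\Pi^\perp)\otimes\OO(b)$, where $\lambda$ is a partition of $i$ with at most $q$ parts and $\lambda_1\leqslant r$. Apply Bott's theorem~\cite[Section~4.1]{weyman} to the weight $(b,\dots,b,\lambda_1,\dots,\lambda_q)$, with $b$ repeated $r+1$ times. If $\lambda_1\leqslant b$, the weight is dominant, and there is only $H^0$. If $b<\lambda_1\leqslant r$, adding $(d-1,\dots,1,0)$ produces a repeated entry, and there is no cohomology. So $K_i$ has no higher cohomology on $\Gamma$, and it has no sections for $i>bq$. Thus
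$$
H^i(\Omega'\times\Gamma,K_i)=H^i(\Omega',\OO)\otimes H^0(\Gamma,K_i).
$$
This vanishes for $i>9q$, and by (C2) for $1\leqslant i\leqslant10q-12$. As $q\geqslant12$, all $i\geqslant1$ are covered, and (C1) applies.
\end{proof}

\begin{proposition}\label{prop-ten}
Let $s=3$, $r\geqslant10$. There is an upper Casimir function of degree $10$ in $\g_2$ that does not belong to $Z^\Delta$.
\end{proposition}

\begin{proof}
Let $V'=\sspan\{\xi_1,\dots,\xi_{10}\}$ and $V''=\sspan\{\xi_k\mid k>10\}$. Let $\g'$ be the subalgebra generated by $V'$. By Theorem~\ref{th-new} it has a Casimir function $E\ne0$ of bidegree $(99,10)$.

Put $\eta_k=[\xi_k,\xi_1]$ for $k>10$, and $\varphi(z)=\det\bigl(z([\xi_i,\eta_k])\bigr)_{i,k>10}$. Suppose $\varphi(z)\ne0$. There is a unique linear map $\iota:V'\to V$ with $\iota x-x\in V''$ and $z([\iota x,\eta_k])=0$ for all $x$ and $k$. It extends to a homomorphism $\iota:\g'\to\g$. There is also a unique $\tilde y\in y+B_zV''$ that vanishes on all $\eta_k$. Put
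$$
F(z,y)=E(\iota^*z,\iota^*\tilde y).
$$
Adding an element of $B_zV''$ to $y$ does not change $\tilde y$. Adding $B_z\iota x$ to $y$ adds $B_{\iota^*z}x$ to $\iota^*\tilde y$. Since $V=\iota V'\oplus V''$, the function $F$ satisfies~\eqref{eq-inv}. So $f=\varphi^lF$, for large $l$, is a polynomial Casimir function that is homogeneous of degree 10 in $y$.

Choose $(z',y')$ with $E(z',y')\ne0$, and extend these functionals by zero to the multihomogeneous components that involve $V''$. Let $z_0$ equal 1 on the elements $[\xi_k,\eta_k]$, $k>10$, each of which spans its multihomogeneous component, and let it vanish on the other components. Then $B_{z_0}V'=0$.

On the line $(z,y)=(z_0+tz',y')$ we have $z([\xi_i,\eta_k])=\delta_{ik}$ for all $i$ and all $k>10$. So $\varphi=1$, $\iota$ is the inclusion and $\tilde y=y'$. Hence $f=t^{99}E(z',y')$ there. On the same line ten rows of every determinant $\Delta$ are divisible by $t$. So every element of $Z^\Delta$ that is homogeneous of degree 10 in $y$ is divisible by $t^{100}$. Therefore $f\notin Z^\Delta$.
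\end{proof}

\begin{theorem}\label{th-s3}
Let $Z$ be the algebra of all Casimir functions of the free Carnot group of step $3$ and rank $r\geqslant3$.\\
\emph{(1)} The linear Casimir functions and the determinants $\Delta$ generate $Z$ if and only if $r\leqslant9$. In this case $Z$ is Gorenstein, with defining relations~\eqref{eq-rel1} and~\eqref{eq-rel2}.\\
\emph{(2)} Every Casimir function of degree at most $108$ belongs to $Z^\Delta$. For $r=10$ there is one of degree $109$ that does not.\\
\emph{(3)} For every $r\geqslant10$ the least degree in $\g_2$ of an element of $Z\setminus Z^\Delta$ equals $10$.\\
\emph{(4)} Every nonzero Casimir function of bidegree $(a,b)$ satisfies $a\geqslant\frac23(r+1)b$. The infimum of $a/b$ is $\frac23r+O(\sqrt{r\log r})$ as $r\to\infty$.
\end{theorem}

\begin{proof}
We have $Z=Z^+$ by Proposition~\ref{prop-upper}, and $r_3=10$. Parts (1) and (2) follow from Theorems~\ref{th-below}, \ref{th-new} and Proposition~\ref{prop-low}. Part (3) combines Propositions~\ref{prop-nine} and~\ref{prop-ten}. Part (4) follows from Proposition~\ref{prop-lower} and Theorem~\ref{th-deg}.
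\end{proof}

\section{Free Carnot groups of step 4}\label{sec-s4}

Since $r_4=4$, the determinants $E$ appear in step 4 for all $r\geqslant4$. For $r=4$ we have $d=20$, $n=60$ and $\kappa(4)=20=\dim\Hom(V,W)$. So $T_w$ is a square matrix, and this allows us to find all generators.

We use the following theorem of Kustin~\cite{kustin}. Let $T$ be a $k\times k$ matrix, $u$ a column and $v$ a row, all of indeterminates, and let $\adj T$ be the adjugate matrix. Then the entries of $Tu$, $vT$ and $uv-\adj T$ generate a perfect ideal of codimension $2k$. By generic perfection~\cite[Section~3]{bruns-vetter}, if polynomials are substituted for the indeterminates and the codimension remains $2k$, the resulting scheme is Cohen--Macaulay.

\begin{theorem}\label{th-s4}
The algebra of all Casimir functions of the free Carnot group of step $4$ and rank $4$ is generated by $60$ linear functions, $\binom{20}5$ determinants $\Delta$ of degree $5$ and $20$ determinants $E$ of degree $19$. The functions of the first two kinds do not generate it.
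\end{theorem}

\begin{proof}
We have $Z=Z^+$ by Proposition~\ref{prop-upper}, and the last claim follows from Theorem~\ref{th-new}. Fix bases and define a subscheme $\HH$ of the 140-dimensional space $\M\times N$ by
$$
T_wu=0,\qquad vT_w=0,\qquad uv=\adj T_w .
$$
The group $\SL(W)$ acts on $\Hom(V,W)$ with determinant 1. So it acts on $\HH$, leaving $v$ fixed.

Locally on the set $u\ne0$ we may take $u$ as the first basis vector. Then the first equation says that the first column of $T_w$ is zero. The third says that $v$ is the first row of $\adj T_w$, and the second follows. So this part of $\HH$ is isomorphic to $\X_\Omega$, which has dimension 100.

We claim that the part $u=0$ has dimension at most 98. It consists of the pairs $(w,v)$ with $\dim\Ker T_w\geqslant2$ and $vT_w=0$. Since $T_w$ is square, it has the same dimension as
$$
\X'=\{(u,w)\in\X_\Omega\mid\dim\Ker T_w\geqslant2\}.
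$$
By Proposition~\ref{prop-normal} only $\X'\cap\X_0$ needs to be considered. Its codimension in $\X_0$ equals the codimension of $X'=\{p\mid\dim\Ker T_p\geqslant2\}$ in $X$. If $u\notin\C u_0$, then all Weyr numbers of its type are at most 3, so $h(m_i)>0$. As $h(4)=-1$, Proposition~\ref{prop-count} shows that the pairs $(u,p)$ with $u\notin\C u_0$ and $T_pu=0$ form a set of dimension at most $\dim X$. The fibers of this set over $X'$ have dimension at least 2. So $X'$ has codimension at least 2, which proves the claim.

Thus $\HH$ has codimension 40 and is Cohen--Macaulay. It contains the smooth irreducible open set $\X_0$, whose complement has codimension at least 2. So $\HH$ is normal and $\C[\HH]=\OO(\X_0)$. By Proposition~\ref{prop-transfer}, $Z^+$ is generated by $Z^\Delta$ and the restrictions to $X$ of the 20 coordinates of $v$. For $u=u_0$ these coordinates are, up to constant factors, the determinants $E$ built from 19 of the 20 basis vectors of $N$.
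\end{proof}

\section*{Appendix}

Here we verify~\eqref{eq-critical}. By Witt's formula~\cite{reutenauer}, with $\mu$ the M\"obius function,
\begin{equation}\label{eq-witt}
l_k(j)=\dim L_k(\C^j)=\frac1k\sum_{i\mid k}\mu(i)\,j^{k/i},\qquad\kappa(j)=j\,l_{s-1}(j)-l_s(j).
\end{equation}
We need the least $j$ with $\kappa(j)\geqslant j^2+j-1$. The ratio of the two sides is nondecreasing, by the proof of Proposition~\ref{prop-h}.

For $s=3$ we have $\kappa(j)=\binom j3$. Since $\kappa(9)=84<89$ and $\kappa(10)=120\geqslant109$, we get $r_3=10$. For $4\leqslant s\leqslant10$ the table lists $\kappa(j)$ up to the first value that reaches $j^2+j-1$.

\begin{center}
\begin{tabular}{|c|c|ccccccc|}
\hline
$j$ & $j^2+j-1$ & $s=4$ & $s=5$ & $s=6$ & $s=7$ & $s=8$ & $s=9$ & $s=10$\\ \hline
2 & 5 & 1 & 0 & 3 & 0 & \textbf{6} & 4 & \textbf{13}\\
3 & 11 & 6 & 6 & \textbf{28} & \textbf{36} & & \textbf{246} & \\
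4 & 19 & \textbf{20} & \textbf{36} & & & & & \\ \hline
\end{tabular}
\end{center}

For $s\geqslant11$ the bounds $2^k-2^{k/2+1}\leqslant k\,l_k(2)\leqslant2^k$ give
$$
\kappa(2)\geqslant\frac{2^s}{s(s-1)}\bigl(1-s\,2^{(3-s)/2}\bigr).
$$
Both factors increase with $s$, and for $s=11$ the product is $64/11>5$. So $r_s=2$.

\end{document}
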